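\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Var}{\mathrm{Var}}
\usepackage{hyperref}

\title{Barycentric Factor Discovery with Lipschitz Labels\\ and a Prescribed Prior: Sharp Rates of Degeneration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent factor discovery seeks a labeling of the data whose conditional distributions have an optimal transport barycenter of least variance. With a continuous latent variable, this minimum is zero for trivial reasons. We determine how far a prescribed prior and a Lipschitz bound $L$ on a deterministic label map remove the degeneracy, when the transport maps and the decoder are unrestricted. Let the data distribution and the prior be bi-Lipschitz images of uniform distributions on cubes of dimensions $d>k$. Then the least variance of the barycenter has order $L^{-1}$ for $k=1$ and $L^{-2k}$ for $k\geq 2$, while the least reconstruction loss has order $L^{-k}$ for every $k$. On cubes, a large bound on the $p$-th moment of the Jacobian keeps both objectives positive if $p>k$, and fails to do so if $p<k$. For Gaussian data we prove a sharp, dimension-free lower bound on a density-weighted reconstruction loss, attained by principal components.
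\end{abstract}

\section{Introduction}

Unsupervised learning often summarizes a data point $x$ by a label $z=f(x)$ with fewer coordinates. A label is judged by the variability that remains in the conditional distributions $\rho(x|z)$. An autoencoder measures it by their mean variance $R(f)$, which is the reconstruction loss of the best decoder. Barycentric factor discovery \cite{TT,YT} measures it by the variance $B(f)$ of their Wasserstein barycenter.

Both objectives can be made to vanish by a label that explains nothing, since one real number can store all the digits of $x$. Yang and Tabak \cite[Section 2.4]{YT} point out these degenerate solutions, and argue informally that controlling the complexity of the label map should exclude them. Their algorithms use three devices: a latent dimension $k$ smaller than the dimension $d$ of the data, a Lipschitz bound $L$ on $f$, and, in the Barycentric autoencoder, a prescribed distribution $\nu$ for $z$. They also argue, for Gaussian conditionals, that $B$ behaves like a reconstruction loss.

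This leaves two questions. Do these devices rule out degenerate solutions? If so, are the two objectives equally hard to drive to zero?

We answer both at the population level, for the squared distance cost and deterministic labels. When the data distribution and the prior are bi-Lipschitz images of uniform distributions on cubes, we prove that as $L\to\infty$,
\begin{equation}\label{rates}
\inf_f R(f)\asymp L^{-k},\qquad
\inf_f B(f)\asymp\begin{cases}L^{-1}&\text{if }k=1,\\ L^{-2k}&\text{if }k\geq2.\end{cases}
\end{equation}
So the three devices together do prevent degeneration, with exponents that do not involve $d$. As soon as there are two latent coordinates, however, the optimal barycenter variance is of the order of the \emph{square} of the optimal reconstruction loss.

\subsection{Related work}

Prior matching comes from adversarial and Wasserstein autoencoders \cite{AAE,WAE}, and Jacobian penalties from contractive autoencoders \cite{CAE}. Lower bounds in analog compression \cite{WV,GS} and in stable approximation \cite{CDPW} rely on a regular decoder or a linear encoder. Neither is available in factor discovery, where the transport maps are only measurable. Kvalheim and Sontag show that continuous autoencoders have small average error on manifolds of dimension at most $k$ \cite{KS1}, and bound the worst-case error from below in higher dimension \cite{KS2}.

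The closest work is by Lui, Ding, Huang and McCann \cite{LDHM}, who apply the waist inequality \cite{Gr} to Lipschitz dimensionality reduction. Their general bounds concern the neighborhood of one large fiber. Their average-case bound requires $k=1$ or a special class of networks, because for $k\geq2$ most fibers can be small, as shown by Alpert and Guth \cite{AG}. Our lower bounds are averages over all fibers and hold for every $k$, and our constructions match them.

Several of our tools have known origins. Averaging the Borsuk--Ulam theorem over random spheres is the Borsuk--Ulam--Crofton technique described in \cite{AHK}; we combine it with the Kac--Rice formula \cite{AW}. Mapping nested cubes along a tree goes back to Whitney \cite{Wh} and Kaufman \cite{Ka}, and thickened trees underlie \cite{AG}. What we add to that idea is an exact prior and the optimal relation between the Lipschitz constant and the conditional variances. Our volume-preserving shears are a simple case of the laminates in \cite{MS}.

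\subsection{Sketch of our approach}

For the lower bounds, we study pairs of points instead of single fibers. On every $k$-dimensional sphere in the data space, some two antipodal points receive the same label. If $f$ is $L$-Lipschitz, nearby pairs receive nearly the same label. Averaging over spheres shows that distant points collide at a rate of at least about $L^{-k}$. A bounded latent density converts this rate into a reconstruction loss.

For the upper bounds, the key difference between the objectives is that $R$ averages the conditional variances, whereas $\sqrt B$ is at most the average of the conditional standard deviations. Suppose that the unavoidable collisions are confined to a set of labels of probability $L^{-k}$, and that all other labels nearly determine $x$. Then $R$ is about $L^{-k}$, but $B$ is about $L^{-2k}$. We achieve this by drawing a thickened tree in the latent space, so that the collisions concentrate at its junctions. A line has no room for a tree, and for $k=1$ a fixed proportion of the labels must share the collisions.

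Section \ref{sec:theory} states the results, and Section \ref{sec:design} describes the labels that attain them. Section \ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

\section{Theoretical foundation}\label{sec:theory}

\subsection{Preliminaries}

Throughout, $1\leq k<d$. We write $|\cdot|$ for the Euclidean norm, the operator norm and Lebesgue measure, and $f\#\rho$ for the pushforward. The constants $c,C>0$ and those implicit in $\lesssim,\asymp$ never depend on $L$ or $f$.

Let $X\sim\rho$ be a random vector in $\R^D$ with finite second moment, and let $Z=f(X)\in\R^k$ have distribution $\nu$. Let $\sigma(z)^2$ be the variance of $\rho(x|z)$, that is, the trace of its covariance. Then
\[
R(f):=\E\,\sigma(Z)^2=\min_{g\text{ measurable}}\E|X-g(Z)|^2=\tfrac12\E|X-X'|^2,
\]
where $X'$ is a conditionally independent copy of $X$ given $Z$.

We use two facts from \cite[Theorems 1 and 3]{YT}. The least total transport cost $\min_\mu\int W_2^2(\rho(\cdot|z),\mu)\,d\nu(z)$ equals the minimum of $\E|X-Y|^2$ over random vectors $Y$ independent of $Z$. Moreover, some minimizer $\mu$, a \emph{barycenter}, has variance
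\[
B(f):=\Var(X)-\min_{Y\text{ independent of }Z}\E|X-Y|^2 .
\]

\begin{lemma}\label{lem:compare}
We have $B\leq(\E\,\sigma(Z))^2\leq R$. If $q_i(\cdot|z)$ is the conditional quantile function of the coordinate $X_i$, then for $0<\alpha\leq1/2$,
\begin{equation}\label{quantile}
\sqrt B\geq\frac1{\sqrt{2\alpha}}\,\E\int_0^\alpha\big[q_i(1-u|Z)-q_i(u|Z)\big]\,du .
\end{equation}
If the support of $\rho$ has finite diameter $\Delta$, then $R\leq D\Delta\sqrt B$.
\end{lemma}

\begin{proof}
An optimal $Y$ has the same mean as $X$. Writing $Y=\E X+tW$ and optimizing $t$ shows that $\sqrt B$ is the supremum of $\E\langle X,W\rangle$ over centered $W$ independent of $Z$ with $\E|W|^2=1$. For such $W$, the conditional Cauchy--Schwarz inequality gives
\[
\E\langle X,W\rangle=\E\langle X-\E[X|Z],W\rangle\leq\E\,\sigma(Z).
\]
Next, write $X_i=q_i(U|Z)$ with $U$ uniform and independent of $Z$. The choice $W=e_i(\one_{U>1-\alpha}-\one_{U<\alpha})/\sqrt{2\alpha}$ yields (\ref{quantile}). For $\alpha=1/2$, its right side is the mean distance from $X_i$ to its conditional median, which is at least $\frac12\E|X_i-X_i'|$. Hence $R\leq\frac\Delta2\sum_i\E|X_i-X_i'|\leq D\Delta\sqrt B$.
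\end{proof}

\subsection{Lipschitz labels}

Let $R_\infty(L)$ and $B_\infty(L)$ be the infima of $R(f)$ and $B(f)$ over all $L$-Lipschitz maps $f$ on the support of $\rho$ such that $f\#\rho=\nu$. Thus $B_\infty(L)$ is the least barycenter variance available to a Barycentric autoencoder with deterministic $L$-Lipschitz labels. The following is our main result.

\begin{theorem}[Sharp rates of degeneration]\label{thm:main}
Let $\rho$ and $\nu$ be bi-Lipschitz images of the uniform distributions on $[0,1]^d$ and $[0,1]^k$ (Assumption \ref{ass} in Appendix \ref{app:ass}). For all sufficiently large $L$,
\[
R_\infty(L)\asymp L^{-k},\qquad
B_\infty(L)\asymp\begin{cases}L^{-1}&\text{if }k=1,\\ L^{-2k}&\text{if }k\geq2,\end{cases}
\]
with constants depending only on $\rho$ and $\nu$. For each such $L$, a single label map attains both orders.
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}. The lower bounds come from Appendix \ref{app:collision}, and the upper bounds from Section \ref{sec:design}.
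\end{proof}

\begin{remark}
None of the three devices can be dropped. If $k=d$, a bi-Lipschitz label has $R=B=0$. Without the Lipschitz bound, the infima vanish by Theorem \ref{thm:main}. Without the prior, they vanish too, since shrinking $f$ by a constant factor changes neither objective.
\end{remark}

\begin{remark}
For bounded data, Lemma \ref{lem:compare} gives $R^2\lesssim B\leq R$ for every labeling. This is a general form of the correlation between the two objectives proposed in \cite[Section 3.2]{YT}. Theorem \ref{thm:main} shows that the optimal values sit at the upper end of this range when $k=1$ and at the lower end when $k\geq2$.
\end{remark}

\subsection{Jacobian penalties}

In practice it is easier to penalize an average of the Jacobian than its supremum. For $1\leq p<\infty$, define $R_p(L)$ and $B_p(L)$ as the infima over Lipschitz maps $f$, with any Lipschitz constant, such that $f\#\rho=\nu$ and $\E|\nabla f(X)|^p\leq L^p$.

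\begin{theorem}\label{thm:sobolev}
Let $\rho$ and $\nu$ be uniform on $[0,1]^d$ and $[0,1]^k$.
\begin{enumerate}
\item If $p<k$, then $R_p(L)=B_p(L)=0$ for all sufficiently large $L$.
\item If $p=k$, then $R_p(L)$ and $B_p(L)$ decay faster than every power of $L$.
\item If $p>k$, then $R_p(L)\geq cL^{-kp/(p-k)}$ and $B_p(L)\geq cL^{-2kp/(p-k)}$. Moreover, $R_p(L)=L^{-kp/(p-k)+o(1)}$ as $L\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:sobolev}.
\end{proof}

In particular, a sufficiently large budget for the usual quadratic penalty admits arbitrarily degenerate labels once $k\geq3$, even when the prior is matched exactly.

\subsection{Gaussian data}

The constants above depend on $d$. For the reconstruction loss of Gaussian data, this dependence can be removed. Let $X=\Sigma^{1/2}G$, where $G\sim\mathcal N(0,I_d)$ and $\Sigma$ has eigenvalues $\lambda_1\geq\dots\geq\lambda_d>0$. Here we regard the label as a function $Z=f(G)$ of the whitened data. Let $\mathcal E_k=\sum_{i>k}\lambda_i$ be the error of principal component analysis.

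\begin{theorem}\label{thm:gauss}
If $f:\R^d\to\R^k$ is $L$-Lipschitz and $Z=f(G)$ has a bounded density $v$, then
\begin{equation}\label{sharp}
\int v(z)^2\sigma(z)^2\,dz\geq(4\pi L^2)^{-k/2}\,\mathcal E_k .
\end{equation}
Equality holds when $f$ is $L$ times the first $k$ principal coordinates of $G$. For $L\geq1$, the infimum over $L$-Lipschitz $f$ with $Z\sim\mathcal N(0,I_k)$ satisfies
\begin{equation}\label{gaussrates}
2^{-k/2}L^{-k}\,\mathcal E_k\leq\inf_fR(f)\leq(2L^{-k}-L^{-2k})\,\mathcal E_k .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{app:gauss}.
\end{proof}

\section{Design of the labels}\label{sec:design}

In this section, a map between boxes is called \emph{measure-preserving} if it pushes the uniform distribution forward to the uniform distribution.

\subsection{Teeth}\label{sec:teeth}

The basic step stores a discrete index in a tiny displacement of a uniform variable. Let $\pi=(\pi_1,\dots,\pi_N)$ be a positive probability vector, and partition $[0,1]$ into intervals $J_i$ of lengths $\pi_i$. For $K\geq1$, let $\zeta_{i,K}$ be the quantile function of the density
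\[
1/K+(1-1/K)\one_{J_i}/\pi_i .
\]
Repeat it on $P$ equal subintervals:
\[
\zeta^P_{i,K}(y)=\big(\lfloor Py\rfloor+\zeta_{i,K}(\{Py\})\big)/P,
\]
where $\{\cdot\}$ is the fractional part. These \emph{teeth} have the following properties.
\begin{enumerate}
\item The map $\zeta^P_{i,K}$ fixes $0$ and $1$, and is the identity for $K=1$.
\item It is $K$-Lipschitz in $y$ and $(1/P)$-Lipschitz in $K$. Indeed, the distribution function of the density above has slope at least $1/K$, and its $K$-derivative is at most $1/K^2$ in absolute value.
\item If $I\sim\pi$ is independent of a uniform $y$, then $y^*=\zeta^P_{I,K}(y)$ is uniform. On the event $\{Py^*\}\in J_j$, the conditional distribution of $I$ given $y^*$ is $(1-1/K)\delta_j+\pi/K$.
\end{enumerate}
Thus $I$ can be read from $y^*$ with error probability at most $1/K$, however large $N$ is.

\subsection{Splitting families}

The same idea in $k$ dimensions gives an error of about $L^{-k}$. Let $Q=[0,1]^k$.

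\begin{definition}
A \emph{$\pi$-family} consists of Lipschitz maps $\Phi_1,\dots,\Phi_N:Q\to Q$, equal to the identity on $\partial Q$, such that $\Phi_I(\xi)$ is uniform when $I\sim\pi$ and the uniform $\xi\in Q$ are independent. Its \emph{posterior} at $t\in Q$ is the distribution of $I$ given $\Phi_I(\xi)=t$. Its \emph{error} is the least probability of guessing $I$ incorrectly from $\Phi_I(\xi)$. For a fixed $1\leq p<\infty$, its \emph{energy} is $\E|\nabla\Phi_I(\xi)|^p$.
\end{definition}

\begin{lemma}\label{lem:family}
Let $1<\ell<L$ and $\delta>0$. For every $\pi$ there are a $\pi$-family of $L$-Lipschitz maps and disjoint open sets $\Omega_1,\dots,\Omega_N\subset Q$, of total measure at least $1-\delta$, such that the posterior on $\Omega_j$ is $(1-\ell^{-k})\delta_j+\ell^{-k}\pi$.
\end{lemma}

\begin{lemma}\label{lem:label}
Let $\pi$ be uniform on $N=N_0^{d-k}$ indices, and let $\Phi$ be a $\pi$-family with error $e$ and energy $E$. For every $\delta>0$ there is a measure-preserving $f:[0,1]^d\to Q$ with
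\[
R(f)\leq C(e+N_0^{-2}+\delta),\quad \Lip(f)\leq\max_i\Lip(\Phi_i)+\delta,\quad \E|\nabla f|^p\leq\max(E,1)+\delta,
\]
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:family} for both lemmas.
\end{proof}

\subsection{Tree labels}

The families of Lemma \ref{lem:family} spread their error evenly over the latent space. The next construction concentrates it, and is responsible for the exponent $2k$.

\begin{lemma}\label{lem:tree}
Let $n\geq3$ and $\Lambda=2^J$ with $J\geq1$ an integer. There is a measure-preserving $F:[0,1]^n\to[0,1]^2$ with $\Lip(F)\leq C\Lambda$ and $\E\,\sigma(Z)\leq C\Lambda^{-2}$, where $X$ is uniform, $Z=F(X)$, and $C$ depends only on $n$.
\end{lemma}

To pass from two latent coordinates to $k$, we stretch the other $k-2$ and fold the resulting thin box into a cube.

\begin{lemma}\label{lem:fold}
Let $a\geq b>0$ and let $q\geq1$ be an integer. There is a measure-preserving map $[0,qa]\times[0,b]\to[0,a]\times[0,qb]$, injective outside a null set, whose Lipschitz constant is bounded by an absolute constant.
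\end{lemma}

\begin{proof}
See Appendix \ref{app:tree} for both lemmas.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

A bottleneck limits what a label can store only in combination with other constraints. Under the hypotheses of Theorems \ref{thm:main}--\ref{thm:gauss}, we have shown the following.
\begin{enumerate}
\item A prior and a Lipschitz bound exclude degenerate solutions of factor discovery, with no assumption on the decoder. The exact orders are (\ref{rates}).
\item The barycentric and reconstruction objectives have the same optimal order for one latent coordinate, and different orders for two or more.
\item For Jacobian moments, the critical exponent is the latent dimension.
\item For Gaussian data and a Gaussian prior, Lipschitz labels improve on principal components by a factor between $L^k/2$ and $(\sqrt2L)^k$, in every dimension $d>k$.
\end{enumerate}

Some questions remain open. We have not decided whether $R_k(L)$ vanishes for large $L$, nor found the exponent of $B_p(L)$ for $k<p<\infty$. We have not treated randomized labels or finite samples. Finally, the results concern optimal values, and do not say whether training a network would find labels like those of Section \ref{sec:design}.

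\centerline{\bf\Large Appendices}
\appendix

\section{Assumptions}\label{app:ass}

\begin{assumption}\label{ass}
There are bi-Lipschitz embeddings $[0,1]^d\to\R^D$ and $[0,1]^k\to\R^k$ that push the uniform distributions forward to $\rho$ and $\nu$.
\end{assumption}

Examples include products of densities bounded above and below on intervals, and their lifts to Lipschitz graphs. The relevant dimension of the data is the intrinsic dimension $d$.

\section{Collision inequalities}\label{app:collision}

Let $\varphi_\epsilon$ be the density of $\mathcal N(0,\epsilon^2I_k)$. A \emph{Gaussian matrix} has independent standard normal entries. We write $(\tilde X,\tilde Z)$ for an independent copy of $(X,Z)$.

\begin{lemma}\label{lem:BU}
Let $H:S^k\to\R^k$ be odd and Lipschitz, and let $\Gamma$ be a $k\times k$ Gaussian matrix. For every $\epsilon>0$,
\[
\int_{S^k}\varphi_\epsilon(H(\theta))\,\E|\det(\nabla H(\theta)-\epsilon\Gamma)|\,d\theta\geq2,
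\]
where $\nabla H$ is written in an orthonormal basis of $\theta^\perp$.
\end{lemma}

\begin{proof}
Let $M=(M',b)$ be a $k\times(k+1)$ Gaussian matrix with last column $b$. By the Borsuk--Ulam theorem, the odd map $H(\theta)-\epsilon M\theta$ has at least two zeros. We show that the integral is the expected number of zeros.

Write $\theta=(\theta',\theta_{k+1})$. The zeros with $\theta_{k+1}\neq0$ are the solutions of
\[
\Psi(\theta):=\big(H(\theta)/\epsilon-M'\theta'\big)/\theta_{k+1}=b.
\]
Locally Lipschitz maps preserve null sets, so the same description with the other columns shows that almost surely no zero has $\theta_{k+1}=0$. By the area formula, the expected number of zeros is $\int\E[\varphi_1(\Psi)|\det\nabla\Psi|]\,d\theta$.

When $b=\Psi(\theta)$, we have $\nabla\Psi=(\nabla H-\epsilon M|_{\theta^\perp})/(\epsilon\theta_{k+1})$. Also, $\varphi_1(\Psi(\theta))/|\epsilon\theta_{k+1}|^k$ is the density of $\epsilon M\theta$ at $H(\theta)$ given $M'$. The integrand is therefore
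\[
\varphi_\epsilon(H(\theta))\,\E\big[\,|\det(\nabla H-\epsilon M|_{\theta^\perp})|\ \big|\ \epsilon M\theta=H(\theta)\big].
\]
The conditioning can be dropped, since $M|_{\theta^\perp}$ is independent of $M\theta$.
\end{proof}

\begin{lemma}\label{lem:limit}
If $X$ has finite second moment and $Z$ has a bounded density $v$, then
\[
\lim_{\epsilon\to0}\tfrac12\E\big[|X-\tilde X|^2\varphi_\epsilon(Z-\tilde Z)\big]=\int v(z)^2\,\Var(X|Z=z)\,dz .
\]
\end{lemma}

\begin{proof}
The function $w(z)=v(z)\E[X|Z=z]$ belongs to $L^2(\R^k)$. The expression on the left equals $\E[|X|^2(v*\varphi_\epsilon)(Z)]-\langle w,w*\varphi_\epsilon\rangle_{L^2}$. The first term tends to $\E[|X|^2v(Z)]$ by dominated convergence, and the second to $\|w\|_{L^2}^2$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $X$ be uniform on $[0,1]^d$ and $k<p\leq\infty$. Let $f$ be Lipschitz with $\|\nabla f\|_{L^p}\leq L$, and suppose that $Z$ has density at most $M$. Then $R(f)\geq c\,(ML^k)^{-p/(p-k)}$, where $c=c(d,k,p)$ and $p/(p-k)=1$ for $p=\infty$.
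\end{lemma}

\begin{proof}
Let $S$ be uniform in the ball of radius $1/6$ about the center of the cube. Let $A=tO$, with $t$ uniform in $[1/6,1/3]$ and $O:\R^{k+1}\to\R^d$ a uniformly random linear isometry, all independent. Apply Lemma \ref{lem:BU} to $H(\theta)=f(S+A\theta)-f(S-A\theta)$ and take expectations.

For fixed $\theta$, the pair $(S+A\theta,S-A\theta)$ has a bounded density, supported on pairs in the cube at distance at least $1/3$. At such a pair $(x,\tilde x)$, the expected determinant is at most $C(|\nabla f(x)|^k+|\nabla f(\tilde x)|^k+\epsilon^k)$. By symmetry,
\[
c\leq\E\big[\one_{|X-\tilde X|\geq1/3}\,\varphi_\epsilon(Z-\tilde Z)\,(|\nabla f(X)|^k+\epsilon^k)\big].
\]
Since $\E\varphi_\epsilon(z-\tilde Z)\leq M$ for every $z$, H\"older's inequality bounds the right side by
\[
M^{k/p}L^k\Big(9\,\E\big[|X-\tilde X|^2\varphi_\epsilon(Z-\tilde Z)\big]\Big)^{1-k/p}+M\epsilon^k .
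\]
Lemma \ref{lem:limit} now gives $c\leq M^{k/p}L^k(18MR)^{1-k/p}$.
\end{proof}

\section{Proofs of Lemmas \ref{lem:family} and \ref{lem:label}}\label{app:family}

\begin{proof}[Proof of Lemma \ref{lem:family}]
\emph{Shears.} Let $\Omega$ be a bounded open set, $a,b$ orthonormal vectors, and $\tau>0$. We claim that there is a volume-preserving diffeomorphism, equal to the identity outside a compact subset of $\Omega$, with two properties. Its derivative is everywhere as close as we wish to the segment $\{I+s\,ab^T:|s|\leq\tau\}$. On an open subset of $\Omega$ of nearly full measure, its derivative equals $I\pm\tau ab^T$.

Take coordinates with $a=e_1$, $b=e_2$. Choose a smooth periodic $g$ with $|g''|\leq\tau$ and $g''=\pm\tau$ on open intervals filling most of a period. Choose a smooth cutoff $0\leq\chi\leq1$, compactly supported in $\Omega$ and equal to $1$ on an open subset of nearly full measure. For $\psi=h^2\chi(x)g(x_2/h)$, the field $(\partial_2\psi,-\partial_1\psi,0,\dots,0)$ is divergence-free and has size $O(h)$. Its derivative is $\chi g''(x_2/h)\,e_1e_2^T+O(h)$. Since $(e_1e_2^T)^2=0$, the derivative of its time-one flow is within $O(h)$ of the segment. Outside an $O(h)$-neighborhood of $\{\chi\neq1\}$, the flow is $x\mapsto x+hg'(x_2/h)e_1$. Small $h$ proves the claim.

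\emph{A strongly contracted direction.} For $j=0,\dots,k-1$ we construct a volume-preserving diffeomorphism $S_j$ of $Q$, equal to the identity near $\partial Q$, with $\sup|\nabla S_j|<L$. On each of finitely many disjoint open sets, of nearly full total measure, $\nabla S_j$ will be a constant matrix with singular values
\[
\ell\ \ (j\text{ times}),\qquad 1\ \ (k-1-j\text{ times}),\qquad \ell^{-j}.
\]
Start with the identity. Given $S_j$ with $j<k-1$, consider one of its open sets, with matrix $A$. Let $a,b$ be orthonormal right singular vectors for the values $1$ and $\ell^{-j}$. On their span, $A(I\pm\tau ab^T)$ acts as
$\left(\begin{smallmatrix}1&\pm\tau\\0&\ell^{-j}\end{smallmatrix}\right)$.
Choose $\tau$ so that this block has norm $\ell$. Its other singular value is then $\ell^{-j-1}$. By convexity, $|A(I+s\,ab^T)|\leq\ell$ for $|s|\leq\tau$. Precomposing $S_j$ with the corresponding shear in each open set gives $S_{j+1}$.

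\emph{Teeth.} In each open set of $S_{k-1}$, let $b$ be a right singular vector for $\ell^{1-k}$. Fill most of the set with finitely many disjoint cubes having an edge parallel to $b$. In each cube use normalized coordinates $(w,y)$, with $y$ along $b$, and set
\[
\Theta_i(w,y)=\big(w,\zeta^P_{i,K(w)}(y)\big).
\]
Here $K(w)\in[1,\ell^k]$ is Lipschitz, equals $1$ near the boundary of the $w$-cube, and equals $\ell^k$ on most of it. For $k=1$ there is no $w$, and $K=\ell$. Extend $\Theta_i$ by the identity, and let $\Phi_i=S_{k-1}\circ\Theta_i$.

The teeth stretch the direction $b$ by at most $\ell^k$, so $|\nabla\Phi_i|\leq\ell+O(1/P)$ in the cubes. For large $P$, the maps are $L$-Lipschitz. Property 3 of the teeth shows that they form a $\pi$-family with the required posterior.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:label}]
For $0<\tau\leq1$, let $\Phi_i^\tau(x)=\tau\Phi_i(x/\tau)$ on $[0,\tau]^k$ and $\Phi_i^\tau(x)=x$ elsewhere. Let $\Phi_i^0$ be the identity. These maps are jointly Lipschitz in $(x,\tau)$. For each $\tau$ they form a $\pi$-family, with energy at most $\max(E,1)$ and no larger Lipschitz constants.

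Cut $[0,1]^{d-k}$ into $N$ congruent cubes, and let $i(y)$ be the index of the one containing $y$. Let $\tau(y)\in[0,1]$ be a Lipschitz function that is the same on each cube up to translation, vanishes on their boundaries, and equals $1$ outside a set of measure $\delta$. For uniform $y$, the index $i(y)$ is uniform and independent of $\tau(y)$. Hence
\begin{equation}\label{cell}
F(x,y)=\Phi_{i(y)}^{\tau(y)}(x)
\end{equation}
is Lipschitz and measure-preserving, and $F(x,y)=x$ for $x\in\partial Q$.

Tile $Q$ by cubes of side $h$, and define $f(\cdot,y)$ as a rescaled copy of $F(\cdot,y)$ in each. Then $|\nabla_yf|=O(h)$, which gives both derivative bounds for small $h$. The label determines $x$ within $\sqrt k\,h$. It also gives a guess of $i(y)$ that fails with probability at most $e+\delta$. This proves the bound on $R$.
\end{proof}

\section{Proofs of Lemmas \ref{lem:tree} and \ref{lem:fold}}\label{app:tree}

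\begin{proof}[Proof of Lemma \ref{lem:tree}]
All constants depend only on $n$, and $u$ denotes a uniform point of $[0,1]^n$.

\emph{Step 1: nested cubes.} Let
\[
v_j=\frac{1+4^{-J}}{1+4^{j-J}},\qquad j\geq0 .
\]
Level $0$ consists of the unit cube. Level $j$ consists of $2^{nj}$ cubes of side $2^{-j}v_j^{1/n}$. Each has a concentric \emph{core} of side $2^{-j}v_{j+1}^{1/n}$, which is cut into $2^n$ congruent children of level $j+1$. The rest of the cube is its \emph{shell}. Since $v_j\to0$, the shells cover everything except a product of null Cantor sets.

On the shell of a level-$j$ cube with center $c$, define
\[
V=(2^{j+1}|u-c|_\infty)^n\in[v_{j+1},v_j],\qquad
s=\frac{v_j-V}{v_j-v_{j+1}},\qquad t=\sqrt{1+4^{-J}-V}.
\]
Let $\omega\in\partial[0,1]^n$ be the position of $u$ on the boundary of the concentric cube through $u$, rescaled to the unit cube. With $V=0$ on the Cantor set, $V$ is continuous and uniformly distributed on $[0,1]$. It determines the level. Given $V$, the cube and $\omega$ are independent and uniform.

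Write $m=\min(j,J)$. On level $j$,
\begin{equation}\label{sizes}
t\asymp2^{m-J},\qquad V\asymp4^{m-j},\qquad v_j-v_{j+1}\asymp4^{2m-j-J}.
\end{equation}
Also $|\nabla V|\lesssim2^jV^{1/2}\lesssim2^m$ and $|\nabla\omega|\lesssim2^jV^{-1/2}\lesssim2^{2j-m}$. Therefore
\begin{equation}\label{grads}
|\nabla t|\lesssim\Lambda,\qquad t\,(|\nabla s|+|\nabla\omega|)\lesssim\Lambda\,4^{j-m}.
\end{equation}

\emph{Step 2: a second coordinate.} Put $r=\min(1,4^ms)$ for $j\geq1$, and $r=1$ for $j=0$. Call the part $r<1$ of a shell its \emph{junction}, and the part $r=1$ its \emph{branch}. Define measure-preserving maps of $[0,1]$ by
\[
T_r(w)=w\ \text{ for }w\leq1-r,\qquad T_r(w)=1-|2w-2+r|\ \text{ for }w\geq1-r.
\]
With $\langle x\rangle=\mathrm{dist}(x,2\mathbb Z)$, we have $T_0(\langle x\rangle)=\langle x\rangle$ and $T_1(\langle x\rangle)=\langle2x\rangle$. Set
\[
Y=T_r\big(\langle2(\omega_1+\dots+\omega_n)\rangle\big).
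\]
On each face, $2\sum\omega_l$ is uniform modulo $2$. So $Y$ is uniform on $[0,1]$, given $V$ and the cube.

Number the level-$j$ cubes by $b\in\{0,\dots,2^{nj}-1\}$, so that the children of $b'$ are $b=2^nb'+i$ with $0\leq i<2^n$. Let $H_r$ be the distribution function of $(1-r)Y+r2^{-n}(i+Y)$ for independent uniform $i$ and $Y$. It averages $2^n$ uniform distribution functions on intervals of length at least $2^{-n}$, with endpoints affine in $r$. So it is jointly Lipschitz in $r$ and its argument. Both $H_0$ and $H_1$ are the identity on $[0,1]$. Define $g=Y$ on level $0$, and on the shell of $b=2^nb'+i$ at level $j\geq1$,
\begin{equation}\label{defg}
g=2^{-n(j-1)}\Big(b'+H_r\big((1-r)Y+r2^{-n}(i+Y)\big)\Big).
\end{equation}
Given $V$, the variable $g$ is uniform on $[0,1]$. On a branch, (\ref{defg}) reduces to
\[
g=2^{-nj}(b+Y),\qquad Y=\big\langle4\textstyle\sum\omega_l\big\rangle.
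\]

To check continuity, let $x\in[0,1]^n$ be the normalized coordinate in the core of $b'$. On the boundary of a child, $r=0$ and $x=(\eta+\omega)/2$ for some $\eta\in\{0,1\}^n$. There $g=2^{-n(j-1)}(b'+\langle4\sum x_l\rangle)$. This expression is common to all the children, and agrees with the parent's branch on the boundary of the core. Finally, $g$ oscillates by at most $2^{-n(j-1)}$ in a level-$j$ cube, so it extends continuously to the Cantor set.

\emph{Step 3: teeth on the branches.} Fix a level $j$, and let $\delta=8^{-m}$. On each face of $\partial[0,1]^n$, the function $\langle4\sum\omega_l\rangle$ is piecewise affine, with gradient of constant nonzero length. For a large integer $P_0$, we can therefore fill all but a fraction $\delta$ of the faces with finitely many congruent $(n-1)$-dimensional boxes as follows. The boxes have disjoint interiors and diameter at most $\delta$. On each box, $Y$ is an affine function of one edge coordinate, and its range is an interval $[a/P_0,(a+1)/P_0]$ with $a$ an integer.

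Give equal weights to the boxes that share an interval. On the $\iota$-th of them, replace $Y$ by $Y^*=\zeta^P_{\iota,K}(Y)$, with the teeth rescaled to that interval. Here $K\in[1,8^m]$ is a Lipschitz function of $s$ and the other $n-2$ edge coordinates, the same for all boxes. It equals $1$ near the boundary of their range on the branch, and equals $8^m$ on all but a fraction $\delta$ of it. Elsewhere let $Y^*=Y$.

By properties 1 and 3 of the teeth, $Y^*$ is continuous on the shell, agrees with $Y$ at both ends of the branch, and is still uniform given $V$ and the cube. From now on, $g$ is defined with $Y^*$ in place of $Y$.

The slope of the teeth is at most $8^m$, and $|\nabla r|\leq4^m|\nabla s|$. The variation of $K$ contributes $O(|\nabla K|/P)$ to $\nabla Y^*$, which is at most $1$ if $P=P(j)$ is large. Since $n\geq3$, (\ref{grads}) gives
\[
t|\nabla g|\lesssim 2^{-nj}\,8^m\,\Lambda\,4^{j-m}+1\lesssim\Lambda .
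\]
Thus the continuous map $F_0=(t,tg)$ has derivative $O(\Lambda)$ on the shells. Almost every line parallel to an axis misses the Cantor set and meets only finitely many shells. Hence $\Lip(F_0)\lesssim\Lambda$.

\emph{Step 4: the prior.} The variable $t$ has density $2t$, and $g$ is uniform given $t$. So $F_0(u)$ is uniform on the trapezoid
\[
2^{-J}\leq z_1\leq\sqrt{1+4^{-J}},\qquad0\leq z_2\leq z_1 .
\]
These trapezoids are uniformly bounded and contain discs of a fixed radius. Put the origin at the center of such a disc, and parametrize the boundary by $\gamma(\tau)$, $\tau\in\R/\mathbb Z$, so that area is swept at constant speed. Then $|\gamma|$, $|\gamma'|$ and the constant $\gamma\wedge\gamma'$ are all comparable to $1$. Consequently $\varrho\gamma(\tau)\mapsto\varrho(\cos2\pi\tau,\sin2\pi\tau)$, $0\leq\varrho\leq1$, is uniformly bi-Lipschitz and has constant Jacobian. Doing the same for the square gives a uniformly bi-Lipschitz map from the trapezoid to $[0,1]^2$ that preserves uniform distributions. Let $F$ be its composition with $F_0$. It has the same fibers as $F_0$.

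\emph{Step 5: the conditional variances.} The label determines $V$ and $g$. In particular, it tells us the level, and whether $u$ lies in a junction or a branch.

By (\ref{sizes}), the junctions of level $j$ have total probability $4^{-m}(v_j-v_{j+1})\lesssim4^{-J}$. There $g$ almost surely determines the parent cube, so $\sigma\lesssim2^{-j}$.

On a branch of level $j$, the label almost surely determines the cube and $Y^*$. From $Y^*$ we guess the box containing $\omega$, and fail with probability at most $8^{-m}+2\delta$. A correct guess locates $u$ within $C2^{-j}\delta$, and an incorrect one within $C2^{-j}$. So the mean of $\sigma^2$ over these branches is $O(4^{-j}8^{-m})$.

By Jensen's inequality and (\ref{sizes}),
\[
\E\,\sigma(Z)\lesssim\sum_{j\geq0}\Big(4^{-J}2^{-j}+4^{2m-j-J}\,2^{-j}\,8^{-m/2}\Big)
\leq4^{-J}\sum_{j\geq0}\big(2^{-j}+2^{-j/2}\big)\lesssim\Lambda^{-2}.\qedhere
\]
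\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fold}]
Cut $[0,2]\times[0,1]$ into five triangles by joining $(\frac32,\frac34)$ to the boundary points
\[
(0,0),\ (\tfrac43,0),\ (2,0),\ (2,1),\ (0,1).
\]
Send the interior point to $(\frac32,\frac12)$ and the boundary points, in order, to
\[
(0,0),\ (2,0),\ (2,1),\ (1,1),\ (0,1),
\]
and extend affinely. The triangles have areas $\frac12,\frac14,\frac14,\frac14,\frac34$ both before and after. We obtain an area-preserving homeomorphism that fixes the left side and sends the right side into the top.

Place a copy, rescaled to size $b/2\times b$, at the right end of $[0,a]\times[0,b]$. Place a copy rotated by a half-turn at the left end, and use the identity in between. The resulting map sends the right side into the top and the left side into the bottom. Extend it by reflecting the domain in the lines $x=ja$ and the image in the lines $y=jb$, successively for $j=1,\dots,q-1$. The extension is continuous, and maps the $j$-th piece bijectively onto the $j$-th row.
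\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The embeddings in Assumption \ref{ass} change Lipschitz constants by bounded factors. They also change $\sigma(z)$ by a bounded factor, because a variance is half of a mean squared distance. Hence estimates on $R$ and $\E\,\sigma(Z)$ may be proved on cubes.

\emph{Lower bounds.} Lemma \ref{lem:lower} with $p=\infty$ gives $R\gtrsim L^{-k}$. Lemma \ref{lem:compare} then gives $B\gtrsim L^{-2k}$.

It remains to improve this for $k=1$. Work first on cubes, and consider the segment between independent uniform points $X,\tilde X$. Each point $(1-\tau)X+\tau\tilde X$ has density at most $2^d$. For $\varrho\leq1$, a union bound over $O(1/\varrho)$ values of $\tau$ shows that the segment meets a given ball of radius $\varrho$ with probability at most $C\varrho^{d-1}$. By covering, it meets a Borel set $E$ with probability at most $C\mathcal H^{d-1}(E)$, where $\mathcal H^{d-1}$ is Hausdorff measure.

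For $z\in[1/4,3/4]$, the segment meets $f^{-1}(z)$ with probability at least $2z(1-z)\geq3/8$. Since $d\geq2$, there are thus $\varrho,c>0$ such that $f^{-1}(z)$ has $\mathcal H^{d-1}$-measure at least $c$ outside every ball of radius $\varrho$. The coarea formula gives, for almost every $z$,
\[
\rho(\cdot|z)\geq L^{-1}\,\mathcal H^{d-1}|_{f^{-1}(z)} .
\]
So for a set of labels of probability $1/2$, the conditional distribution has mass at least $c/L$ outside every ball of radius $\varrho$. With other constants $c,\varrho$, this statement survives the bi-Lipschitz embeddings.

Take $\alpha=c/(4DL)$. For these labels, the box $\prod_i[q_i(\alpha|z),q_i(1-\alpha|z)]$ has conditional mass at least $1-2D\alpha>1-c/L$. It is not contained in a ball of radius $\varrho$, so its side lengths sum to at least $\varrho$. Summing (\ref{quantile}) over $i$ gives $D\sqrt B\geq\sqrt{\alpha/2}\,\varrho/2$. Hence $B\gtrsim L^{-1}$.

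\emph{Upper bounds.} For $k=1$, Lemmas \ref{lem:family} and \ref{lem:label}, with $\ell\asymp L$, $N_0$ large and $\delta$ small, give an admissible $f$ with $B\leq R\lesssim L^{-1}$.

For $k\geq2$, let $q\geq2$ be a power of $2$. Take $F$ from Lemma \ref{lem:tree} with $n=d-k+2\geq3$ and $\Lambda=q^k$. The map
\[
(x,u)\mapsto\big(q^2x,\ q^{2-k}F(u)\big),\qquad x\in[0,1]^{k-2},\ u\in[0,1]^n,
\]
is $Cq^2$-Lipschitz and satisfies $\E\,\sigma(Z)\lesssim q^{-2k}$. Its label is uniform on a box with $k-2$ sides of length $q^2$ and two sides of length $q^{2-k}$.

Fold each long side twice by Lemma \ref{lem:fold}, once against each short side. The lemma applies because the long sides stay at least $1$ and the short sides stay at most $1$. After $2(k-2)$ folds the box is the unit cube. The folds are injective outside null sets, so they do not change $\E\,\sigma(Z)$, and the Lipschitz constant is still $O(q^2)$.

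Choose $q^2\asymp L$ so that this constant is at most $L$. Then $\E\,\sigma(Z)\lesssim L^{-k}$. Since $\sigma$ is bounded, $R\lesssim L^{-k}$, and Lemma \ref{lem:compare} gives $B\lesssim L^{-2k}$. \qed

\section{Proof of Theorem \ref{thm:sobolev}}\label{app:sobolev}

The lower bounds follow from Lemmas \ref{lem:lower} and \ref{lem:compare}. For the upper bounds we need the following.

\begin{lemma}\label{lem:iterate}
Let $\beta\geq0$ and $\beta>p/k-1$. There is $A=A(k,p,\beta)\geq1$ such that, for every $\pi$ and every $0<e\leq1$, some $\pi$-family has error at most $e$ and energy at most $Ae^{-\beta}$.
\end{lemma}

Combine this with Lemma \ref{lem:label}, letting $N_0\to\infty$ and $\delta\to0$. If $p<k$, take $\beta=0$ and $e\to0$. Otherwise we obtain $R_p(L)\leq C_\beta L^{-p/\beta}$ for large $L$, for every $\beta>p/k-1$. Since $B\leq R$, the theorem follows.

\begin{proof}[Proof of Lemma \ref{lem:iterate}]
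\emph{Insertion.} Suppose that a family $\Phi$ has constant posterior $\pi'$ on an open set $\Omega$, and that $|\nabla\Phi_i|\leq b$ on $\Phi_i^{-1}(\Omega)$ for all $i$. Let $\Phi'$ be a $\pi'$-family with error at most $e'$ and energy at most $E'$, where $E'\geq1$. Fill most of $\Omega$ with finitely many disjoint cubes, and follow each $\Phi_i$ by a rescaled copy of $\Phi_i'$ in each cube. The result is again a $\pi$-family. Labels in $\Omega$ contribute at most $b^p|\Omega|E'$ to its energy. They contribute at most $|\Omega|e'$, plus an arbitrarily small amount, to its error.

\emph{The induction.} Fix $0<\gamma<1$ with $\beta(1-\gamma)>p/k-1$. Below, $C$ and $C_1\geq4$ depend only on $k,p,\beta$. Let $\alpha\leq1/(2C_1)$ be small, and put $\eta=e/(C_1\alpha)\geq2e$. Lemma \ref{lem:family}, with $\ell=\alpha^{-1/k}$, gives a family with Lipschitz constants $2\alpha^{-1/k}$ and error at most $2\alpha$. If $\eta>1/2$, this family suffices, provided $A\geq2^p\alpha^{-p/k}$.

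Otherwise, by induction on $\lceil\log_2(1/e)\rceil$, we may assume the lemma for all errors in $[2e,1]$. On $\Omega_j$, the posterior $\pi'$ of the family just chosen satisfies $\epsilon:=1-\pi_j'\leq\alpha$. We construct a $\pi'$-family to insert there.

\emph{Radial maps.} Let $V(x)=(2|x-c|_\infty)^k$, where $c$ is the center of $Q$. Given a density $r$ on $[0,1]$, bounded above and below, with quantile function $\kappa$, consider
\[
x\mapsto c+(\kappa(V)/V)^{1/k}(x-c).
\]
This map fixes $\partial Q$ and pushes the uniform distribution to the density $r(V)$. Its derivative is at most $C(\kappa/V)^{1/k}(1+V\kappa'/\kappa)$. Use the densities
\[
r_-=\eta+\frac{1-\eta}{2\alpha}\one_{(1-2\alpha,1]}\quad\text{for the indices }i\neq j,\qquad
r_+=\frac{1-\epsilon r_-}{1-\epsilon}\quad\text{for the index }j.
\]
These maps form a $\pi'$-family. Since $1/2\leq r_+\leq2$, the map for $j$ has bounded derivative. The quantile function of $r_-$ is concave and at most $\min(1,V/\eta)$. So the other maps have derivative at most $C\max(V,\eta)^{-1/k}$.

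Let $\Theta=\{1-2\alpha<V<1\}$. Labels outside $\Theta$ contribute at most $\alpha\eta$ to the error. They contribute at most $C+C\alpha\eta^{1-p/k}\leq C+C\alpha\eta^{-\beta}$ to the energy.

On $\Theta$ the posterior is constant. For $l\geq0$, let $\Theta_l$ be the part of $\Theta$ lying in the image of $\{2^{-l-1}<V<2^{-l}\}$ under the map of $r_-$. It is empty unless $2^{-l}>\eta/2$, and $|\Theta_l|\leq4\alpha2^{-l}$. Every map of the family has derivative at most $C2^{l/k}$ on its preimage of $\Theta_l$.

Insert in $\Theta_l$ the family given by the induction hypothesis for the error $e_l=\min(1,\eta2^{(1-\gamma)l})\geq2e$. Note that $e_l\geq\frac12\eta2^{(1-\gamma)l}$ when $\Theta_l$ is nonempty. The resulting $\pi'$-family has error at most $C\alpha\eta\sum_l2^{-\gamma l}\leq C\alpha\eta$. Its energy is at most
\[
C+CA\alpha\eta^{-\beta}\sum_{l\geq0}2^{l(p/k-1-\beta(1-\gamma))}\leq C+CA\alpha\eta^{-\beta}.
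\]

\emph{Conclusion.} Insert these families in the sets $\Omega_j$, with $\delta$ in Lemma \ref{lem:family} sufficiently small. The total error is at most $C_1\alpha\eta=e$, which fixes $C_1$ independently of $\alpha$. The total energy is at most
\[
C\alpha^{-p/k}+C\alpha^{1+\beta-p/k}Ae^{-\beta}.
\]
Choose $\alpha$ so that $C\alpha^{1+\beta-p/k}\leq1/2$, and then $A\geq\max(2C,2^p)\alpha^{-p/k}$. This closes the induction.
\end{proof}

\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

\begin{lemma}\label{lem:det}
Let $A$ be a $d\times k$ Gaussian matrix, and let $A_0$ consist of its first $k$ rows. If $\Pi'$ is an orthogonal projection of rank $m-1\geq k$, then
\[
\E\big[\det(A^T\Pi'A)\,|\det A_0|\big]\leq\frac{m!}{(m-k)!}\,\E|\det A_0| .
\]
\end{lemma}

\begin{proof}
Let $\E_*$ be expectation under the probability measure weighted by $|\det A_0|$. The Cauchy--Binet formula gives $\det(A^T\Pi'A)=\sum_{I,I'}\det A_I\det\Pi'_{II'}\det A_{I'}$, summed over $k$-element sets of rows. Terms with $I\neq I'$ have mean zero, as one sees by changing the sign of a row.

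By Gram--Schmidt, $|\det A_0|$ is a product of independent variables $\chi_k,\dots,\chi_1$. Under $\E_*$ each gains one degree of freedom. So any $j$ rows of $A_0$ have mean Gram determinant $(k+1)!/(k+1-j)!$. If $I$ contains exactly $j=j(I)$ rows of $A_0$, its other rows contribute a factor $(k-j)!$, and $\E_*(\det A_I)^2=(k+1)!/(k+1-j)$. Therefore
\[
\E_*\det(A^T\Pi'A)=(k+1)!\int_0^1\sum_I t^{k-j(I)}\det\Pi'_{II}\,dt .
\]
Let $M_t$ be diagonal with first $k$ entries $1$ and the others $t$. The integrand is the $k$-th elementary symmetric function of the eigenvalues of $M_t^{1/2}\Pi'M_t^{1/2}$. Its nonzero eigenvalues are those of the compression of $M_t$ to the range of $\Pi'$. By Cauchy interlacing, they are all largest when $\Pi'$ projects on the first $m-1$ coordinates.

Consider that case. The weight $|\det A_0|$ raises the degrees of freedom of the Wishart matrix $A_0^TA_0$ from $k$ to $k+1$. Under $\E_*$, the matrix $A^T\Pi'A$ is thus Wishart with $m$ degrees of freedom, and its mean determinant is $m!/(m-k)!$.
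\end{proof}

\emph{Proof of (\ref{sharp}).} Let $\Pi$ be an orthogonal projection of rank $m>k$. Let $S\sim\mathcal N(0,I_d)$, and let $A$ be an independent $d\times(k+1)$ Gaussian matrix. Apply Lemma \ref{lem:BU} to
\[
H(\theta)=f\Big(\frac{S+A\theta}{\sqrt2}\Big)-f\Big(\frac{S-A\theta}{\sqrt2}\Big).
\]
Multiply by $\det(A^T\Pi A)$, whose mean is $m!/(m-k-1)!$, and take expectations.

For fixed $\theta$, the two arguments of $f$ are independent standard Gaussians $G,\tilde G$. They are independent of $A_1=A|_{\theta^\perp}$. We have
\[
\det(A^T\Pi A)=\tfrac12|\Pi G-\Pi\tilde G|^2\det(A_1^T\Pi'A_1),
\]
where $\Pi'$ projects on the orthogonal complement of $\Pi A\theta$ in the range of $\Pi$. Also $\nabla H=WA_1$, where $W=(\nabla f(G)+\nabla f(\tilde G))/\sqrt2$ has norm at most $\sqrt2L$.

Condition on $G,\tilde G$, and rotate coordinates so that the rows of $W$ lie in the span of the first $k$ axes. Then $|\det(WA_1)|$ is at most $(\sqrt2L)^k$ times the absolute determinant of the first $k$ rows of $A_1$. The term $\epsilon\Gamma$ changes the conditional expectation by a uniform $O(\epsilon)$. Lemma \ref{lem:det} gives
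\[
2(m-k)\leq|S^k|\Big((\sqrt2L)^k\,\E|\det\Gamma|+O(\epsilon)\Big)\,
\tfrac12\E\big[|\Pi G-\Pi\tilde G|^2\varphi_\epsilon(Z-\tilde Z)\big].
\]
Here $|S^k|$ is the area of the sphere, and $|S^k|\,\E|\det\Gamma|=|S^k|\prod_{i\leq k}\E\chi_i=2(2\pi)^{k/2}$. By Lemma \ref{lem:limit},
\begin{equation}\label{proj}
\int v(z)^2\,\Var(\Pi G|Z=z)\,dz\geq(m-k)(4\pi L^2)^{-k/2}.
\end{equation}

Let $\Pi_m$ project on the first $m$ principal directions, and put $\lambda_{d+1}=0$. Then
\[
\sigma(z)^2=\sum_{m=1}^d(\lambda_m-\lambda_{m+1})\Var(\Pi_mG|Z=z),\qquad
\sum_{m>k}(\lambda_m-\lambda_{m+1})(m-k)=\mathcal E_k .
\]
So (\ref{proj}) implies (\ref{sharp}). For $L$ times the principal coordinates, $\sigma^2=\mathcal E_k$ and $\int v^2=(4\pi L^2)^{-k/2}$, which gives equality.

\medskip
\emph{Proof of (\ref{gaussrates}).} The lower bound follows from (\ref{sharp}) and $v\leq(2\pi)^{-k/2}$. For $L=1$, principal components give the upper bound.

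For $L>1$, choose $1<\ell<L'<L$. Split $G=(G',G'')$ into its first $k$ and last $d-k$ principal coordinates, and split $X=(X',X'')$ likewise. Let $y\in[0,1]^{d-k}$ be obtained by applying the normal distribution function to each coordinate of $G''$. Take the map $F$ of (\ref{cell}), built from an $L'$-Lipschitz family of Lemma \ref{lem:family}.

Tile $\R^k$ by cubes of side $h$, and fix a large box made of such cubes. Identify each cube with $Q$ through the conditional Gaussian distribution functions of its coordinates. Define $f(\cdot,G'')$ to be $F(\cdot,y)$ in each cube of the box, and the identity outside the box. Then $f$ is continuous and $Z\sim\mathcal N(0,I_k)$ exactly. As $h\to0$, the identifications have derivative $h^{-1}(I+o(1))$ uniformly in the box, and the derivative of $f$ in $G''$ is $O(h)$. So $f$ is $L$-Lipschitz for small $h$. Also $|Z-G'|\leq\sqrt k\,h$, so $X'$ is recovered with vanishing error.

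It remains to recover $X''$. Let $m_j=\E[X''\,|\,i(y)=j]$, so that $\sum_j\pi_jm_j=0$. Estimate $X''$ by $(1-\ell^{-k})m_j$ on the copies of $\Omega_j$, and by $0$ elsewhere. Let $Z^*$ be the label obtained by using $\tau\equiv1$ and all the cubes of $\R^k$. On the copies of $\Omega_j$, the estimate equals $\E[X''|Z^*]$. Its mean squared error from $Z^*$ is therefore
\[
\mathcal E_k-(1-\ell^{-k})^2\sum_j|\Omega_j|\,|m_j|^2 .
\]
The posterior averages to $\pi$, which forces $|\Omega_j|\to\pi_j$ as $\delta\to0$. As $\delta\to0$ and the box grows, the probability that $Z\neq Z^*$ tends to zero, uniformly in $h$. The estimate is bounded, so replacing $Z^*$ by $Z$ does not affect the limit. Thus
\[
\inf_fR(f)\leq\mathcal E_k-(1-\ell^{-k})^2\sum_j\pi_j|m_j|^2 .
\]
As $N_0\to\infty$ through powers of $2$, the sum tends to $\mathcal E_k$ by martingale convergence. Letting $\ell\to L$ completes the proof. \qed

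\end{document}
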